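# Lower Bounds and Explicit Mazes for Resolution-Exact Path Planners in $SE(3)$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the cost of resolution-exact path planning for a fixed rigid robot in a bounded region, as the resolution $\varepsilon$ tends to $0$. Zhang, Chiang and Yap gave a Soft Subdivision Search (SSS) planner for a triangle in $SE(3)$, the Delta robot. Such a planner may create about $\varepsilon^{-6}$ boxes, although the physical space has only $O(\varepsilon^{-3})$ cells of width $\varepsilon$. We ask whether the exponent 6 can be lowered.

Our four results hold for every resolution constant $K$. The first two concern any **bent wire**: a connected, non-collinear finite union of segments, such as two sides of the Delta robot.
(1) There are obstacles that admit a path of clearance greater than $K\varepsilon$, but force every path to use $\Omega(\varepsilon^{-6})$ moves of bounded degree. This is tight. With $n$ obstacle features we force $\Omega(n^5)$ moves; the best bound known to us for a fixed rigid body was $\Omega(n^4)$.
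(2) For a bent wire with rational vertices, deciding NO-PATH in time $O(\varepsilon^{-6+\eta})$, where $0<\eta\le1$, would solve satisfiability of Boolean formulas with $\nu$ variables and size $s$ in time $2^{(1-\eta/6)\nu}s^{O(1)}$.
(3) The solid Delta robot can be forced to make $\Omega(\varepsilon^{-4})$ moves. We do not claim that this is tight.
(4) For the solid Delta robot, certifying NO-PATH with axis-parallel boxes can require $\Omega(\varepsilon^{-6})$ boxes. This is tight.

## 1 Introduction

Path planning asks for a collision-free motion between two configurations of a robot, amidst known obstacles. Exact planners take polynomial time for a fixed robot [5], but they must compute with algebraic numbers. Sampling planners avoid this, but cannot in general report that no path exists. Resolution-exact planners [12] are numerical, always halt, and give a guarantee with each NO-PATH answer.

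Zhang, Chiang and Yap [14] designed such a planner for the configuration space $SE(3)$, within the **Soft Subdivision Search** (SSS) framework. Their **Delta robot** is the solid triangle with vertices $\mathcal A=(1,0,0)$, $\mathcal O=(0,0,0)$, $\mathcal B=(0,1,0)$. Its efficiency is left as a concern in their conclusion. We ask how efficient such a planner can be.

> **Path planning at resolution $\varepsilon$**
> Input: $\alpha,\beta\in SE(3)$, a closed polyhedral obstacle set $\Omega\subseteq\mathbb R^3$, a box $B_0$ of configurations, and $\varepsilon>0$.
> Output: an $\Omega$-avoiding path from $\alpha$ to $\beta$ in $B_0$, or NO-PATH.

The **features** of $\Omega$ are its corners, edges and boundary triangles. The **clearance** of a path is the least distance between the robot and $\Omega$ along it. We need only the following part of the definition in [14], so our lower bounds apply to the full definition too.

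**Definition 1.** A planner is **resolution-exact** with constant $K>1$ if it always halts, and it outputs a path whenever there is one of clearance greater than $K\varepsilon$.

Besides the Delta robot, we consider **bent wires**: connected finite unions of segments that do not lie on one line. The boundary of the Delta robot is an example, and so is $\mathcal{AO}\cup\mathcal{OB}$.

### 1.1 What is a Lower Bound for a Resolution-Exact Planner?

We use three measures of cost.

- **(M1) Moves.** A **move** is a motion $t\mapsto(\mathbf v(t),\mathbf q(t))$ whose translation $\mathbf v$ and nonzero quaternion $\mathbf q$ are polynomials of degree at most some fixed bound. Line segments in the cubic model of [14] are moves. We use one property of moves. If a fixed rational function of the configuration is defined along a path of $k$ moves, then it is monotone between $O(k)$ **breakpoints**.
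- **(M2) Time for one bit.** A planner might only say whether it has found a path. Output size then gives no bound, and we use a reduction.
- **(M3) Certificates.** A **certificate** is a set of axis-parallel boxes of the cubic model with two properties: every motion from $\alpha$ to $\beta$ in $B_0$ meets one of them, and none contains a configuration of clearance greater than $K\varepsilon$. When SSS reports NO-PATH, its stuck boxes and its discarded small boxes form a certificate, for a suitable $K$.

The upper bounds are standard. Mark the cells of width $\varepsilon$ that meet $\partial\Omega$. For each of $O(\varepsilon^{-3})$ grid rotations, convolve the marks with a slightly fattened robot, using the FFT [9]. This determines, up to a constant factor, which grid configurations are at distance at least $\varepsilon$ from $\partial\Omega$. A graph search then gives a resolution-exact planner.

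For $n$ features, this planner takes $O(n\varepsilon^{-3}+\varepsilon^{-6}\log(1/\varepsilon))$ operations. It returns $O(\varepsilon^{-6})$ moves or a certificate with $O(\varepsilon^{-6})$ boxes. SSS with boxes of bounded aspect ratio also creates $O(\varepsilon^{-6})$ boxes.

### 1.2 Challenges in $SE(3)$ Lower Bounds

- **(C1)** We cannot draw an arbitrary maze in $SE(3)$, because obstacles live in $\mathbb R^3$. We instead couple six coordinates in consecutive pairs, so that each turns the next like the wheels of an odometer.
- **(C2)** The space $SE(3)$ is curved. The grids induced by different obstacles do not line up to within $\varepsilon$, so our gadgets must tolerate arbitrary misalignment.
- **(C3)** A solid triangle cannot be threaded through a winding slit. It needs different mechanisms.

### 1.3 Literature Review

The closest earlier work is by Ke and O'Rourke [10]. They showed that a ladder may need $\Omega(n^2)$ moves in the plane and $\Omega(n^4)$ moves in space. The idea of forcing repeated back-and-forth motions is theirs. We know of no larger bound for a fixed rigid body. For comparison, a single cell in a generic arrangement of $n$ bounded-degree surfaces in $\mathbb R^6$ has complexity $O(n^{5+\eta})$ for every $\eta>0$ [3].

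Brown Kramer and Sabalka [4] proved clearance-dependent lower bounds for a ball in an unknown environment. In our setting the map is known. The SSS papers [8,12,14] establish correctness, and we know of no earlier tight bound in $\varepsilon$ for $SE(3)$. Certificates of type (M3) go back to Zhu and Latombe [15].

Gajentaan and Overmars [7] reduced 3SUM to planning for a rod. The 3SUM hypothesis has since been refuted [2]; see also [6]. The Strong Exponential Time Hypothesis for bounded clause width has also been reported false, while its unbounded-width version is listed in [11] as not ruled out. We therefore reduce from general formulas, which include CNF formulas of any width. This source of hardness follows Abboud et al. [1], and splitting the variables into groups follows Williams [13].

### 1.4 Overview of Paper

*Notation: Clearance is Euclidean. Distances in coordinate spaces use the maximum norm. Hidden constants may depend on the robot, on $K$ and on the degree of moves. The box $B_0$ is fixed, and large enough for all motions that we construct. We allow flat and point obstacles; thickening them by a small fraction of the clearance preserves every claim.*

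Sect. 2 builds the odometer, and Sect. 3 adds a formula to it. Sect. 4 treats the solid Delta robot. We conclude in Sect. 5. Appendices A–D contain the proofs of Theorems 1–4, respectively.

## 2 The Odometer Theorem for Bent Wires

### 2.1 Plates and Readings

A bent wire contains two non-parallel segments, the **legs**, with a common endpoint. Place the wire in a base configuration. A **plate** is a small square perpendicular to a leg and centered on it. In nearby configurations the leg pierces the plate at one point. Its position, in affine coordinates on the plate, is the **reading** of the plate. Readings are rational functions of the configuration.

**Lemma 1 (Plates).** *For every bent wire there are plates $P_1,\dots,P_8$, a constant $C\ge1$ and an invertible $6\times6$ matrix $L$ with $\|L\|,\|L^{-1}\|\le C$, such that the following holds for $0<\rho\le1/C$. There are coordinates $x\in[-3,3]^6$ on a neighborhood of the base configuration, and readings $\pi_1,\dots,\pi_8$, with these properties.*

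*(a) For $k\le5$ we have $\pi_k=(x_k,y_k)$, where $|y_k-x_{k+1}|\le1/8$. Moreover $y_5=x_6$.*

*(b) $(\pi_6,\pi_7,\pi_8)(x)=Lx+E(x)$, where $E(0)=0$ and $E$ is $C\rho$-Lipschitz. For $j=6,7,8$, the pair $L_j$ of rows belonging to $\pi_j$ satisfies*
$$L_j(c\,\mathbf e_3+t\,\mathbf e_6)=(c,t),\qquad |L_j(1,\dots,1)|\ge1/C.$$

*(c) The wire meets a closed set $Z\subseteq P_k$ iff $\pi_k(x)\in Z$. Its distance from $Z$ is at least $(\rho/C)\min\{1,\operatorname{dist}(\pi_k(x),Z)\}$.*

By (a), the second reading of each of the first four plates is roughly the first reading of the next plate. Plates 6–8 are needed only in Sect. 3.

### 2.2 Slits and Runs

Let $I_m=\{j/m:|j|\le m\}$. Let $\Gamma$ be the following polygonal curve in the $(X,Y)$-plane. It starts at $(-2,-2)$ and goes right to $(-1,-2)$. It traverses the vertical segments $\{a\}\times[-2,2]$, $a\in I_m$, alternately upward and downward, with horizontal steps between them. It ends by going from $(1,2)$ to $(2,2)$. For $0<w\le1/(4m)$, define the **slit**
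$$S(w)=\Gamma\oplus\big((-w,w)\times(-\tfrac12,\tfrac12)\big).$$

The **zigzag** $\Gamma'$ is obtained by rerouting each vertical segment through the points $(a+(-1)^i/(8m),\,i/m)$, $|i|\le m$. Let $S'$ be its open $1/(32m)$-neighborhood. Then $S'\subseteq S(1/(4m))$, and

> **(Z)** if $(X,i/m)\in S'$, $|i|\le m$ and $|X-a|<1/(4m)$ with $a\in I_m$, then $X-a$ has the sign $(-1)^i$.

In the coordinates of Lemma 1, set $\alpha=(-2,\dots,-2)$ and $\beta=(2,\dots,2)$.

**Lemma 2 (Skeleton).** *There is a path $\sigma$ from $\alpha$ to $\beta$ with $(x_k,x_{k+1})\in\Gamma$ for all $k\le5$. The same holds with $\Gamma'$ in place of $\Gamma$ for $k=5$.*

**Lemma 3 (Runs).** *Let $0<w_k\le1/(4m)$, and suppose $\Omega$ contains $P_k\setminus S(w_k)$ for $k=1,\dots,5$. Then every $\Omega$-avoiding path from $\alpha$ to $\beta$ stays in $[-3,3]^6$. For each $(a_1,\dots,a_5)\in I_m^5$ it has a subpath, called a **run**, on which $|x_k-a_k|<w_k$ for all $k\le5$ and $x_6$ goes from one of $\pm3/2$ to the other.*

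**Theorem 1 (Odometer).** *Fix a bent wire and $K>1$.*

*(a) For every small $\varepsilon$ there is an input with $O(\varepsilon^{-2})$ features that has a path of clearance greater than $K\varepsilon$, and in which every $\Omega$-avoiding path from $\alpha$ to $\beta$ needs $\Omega(\varepsilon^{-6})$ moves.*

*(b) For every large $n$ there is an input with $O(n)$ features that has a path of clearance $\Omega(1/n)$, and in which every $\Omega$-avoiding path from $\alpha$ to $\beta$ needs $\Omega(n^5)$ moves.*

Thus a resolution-exact planner that lists its moves needs $\Omega(\varepsilon^{-6})$ time. A channel of $k$ convex tiles gives a path of $O(k)$ moves. Hence no choice of tiles, predicates or search strategy lowers the exponent of SSS for these robots.

## 3 Deciding NO-PATH: Gadgets that Tolerate Misalignment

Every path must make every run, so blocking one run blocks all paths. We widen the runs in direction $x_3$, turning each into a ribbon with coordinates $(x_3,x_6)$. Plates 6–8 hold arrays of gadgets that encode partial assignments. Seen from the ribbon, the three arrays are superimposed with offsets that we cannot control.

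### 3.1 Design of the Gadgets

Let $F$ be a formula over $\{\wedge,\vee,\neg\}$ with $\nu$ variables. We may assume that $\nu$ is large and divisible by 3. Split the variables into three equal groups, one for each of the plates 6, 7, 8.

Write $\neg F$ with binary AND and OR gates over literals, and replace each literal by an OR of three copies. Call the result $G$. It has this property:

> **(R)** if an assignment satisfies $G$, then $G$ remains true when any two leaves are declared false.

Number the leaves $1,\dots,s$ from left to right. Put $b_i=100(i+2si^2)$ and $M=b_s$. The differences $b_i-b_j$ with $i\ne j$ are distinct multiples of 100. Indeed, $(b_i-b_j)/100=(i-j)(1+2s(i+j))$ determines $i-j$ modulo $2s$, hence $i-j$, and then $i+j$. This is the classical Sidon property.

We carve the usual series-parallel network of $G$ out of the block
$$[-10M-10,\,10M+10]\times[0,100s^2].$$
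A **hall** of level $k$ over the leaves $i,\dots,j$ is the open rectangle
$$(b_i-5,\,b_j+5)\times(100sk-20s,\,100sk+20s).$$
Start with halls of levels $0$ and $s$ over all leaves, and draw $G$ between them recursively.

- Both operands of an OR gate are drawn between the same two halls as the gate.
- An AND gate whose left operand ends at leaf $k$ gets a hall of level $k$ over its own leaves. Its left operand is drawn between the lower hall and the new one. Its right operand is drawn between the new hall and the upper one.
- Leaf $i$ is an open vertical **channel** of half-width 5 about abscissa $b_i$, joining its two halls. Its **door** is its cross-section at height $100s(i-\frac12)$.

The **maze** is the block minus the halls and channels. A channel meets no halls other than its own two. So if the doors of the false leaves are shut, the block can be crossed from bottom to top iff $G$ is true.

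The **gadget** of an assignment to one group has a **plug** for each leaf that this assignment makes false. The plug is the closed square of half-side 10 centered on the door. Gadgets of plate 6 also include the maze.

### 3.2 The Reduction

Let $D=[-10M,10M]^2$. A **cross** consists of a horizontal segment joining the left and right sides of $D$, together with a curve in $D$ joining its bottom and top. Each cross is connected, and any two crosses meet.

**Lemma 4 (Misalignment).** *Take one gadget of each plate, and suppose their combined assignment satisfies $G$. Translate the three gadgets arbitrarily and independently. Then some cross has distance greater than 2 from all three.*

**Theorem 2 (Decision).** *Fix a bent wire with rational vertices, $K>1$ and $0<\eta\le1$. Suppose an algorithm runs in time $O(\varepsilon^{-6+\eta})$ on inputs with $O(\varepsilon^{-2})$ features. Suppose it answers YES when there is a path of clearance greater than $K\varepsilon$, and NO-PATH when there is no path. Then satisfiability of formulas over $\{\wedge,\vee,\neg\}$ with $\nu$ variables and size $s$ can be decided in time $2^{(1-\eta/6)\nu}s^{O(1)}$.*

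On these inputs, the planner of Sect. 1.1 takes $O(\varepsilon^{-6}\log(1/\varepsilon))$ operations.

## 4 The Solid Delta Robot: Moves and Certificates

To confine a solid triangle, we use a degenerate contact. A chord of a sphere can turn with three degrees of freedom while staying tangent to a concentric sphere. So we can trap the hypotenuse between two spheres, and engrave grooves for its endpoints in the outer one. A row of pins near the apex then acts as an escapement: the triangle rolls past one pin for each traversal of the grooves.

**Theorem 3 (Moves of the Delta Robot).** *Fix $K>1$. For every small $\varepsilon$ there is an input for the Delta robot, with $O(\varepsilon^{-2})$ features, that has a path of clearance greater than $K\varepsilon$, and in which every $\Omega$-avoiding path from $\alpha$ to $\beta$ needs $\Omega(\varepsilon^{-4})$ moves.*

For subdivision planners we get the full exponent. A column of pins slices a region of $SE(3)$ into thin layers. We connect the even layers to $\alpha$ and the odd layers to $\beta$.

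**Theorem 4 (Certificates for the Delta Robot).** *Fix $K>1$. For every small $\varepsilon$ there is an input for the Delta robot, with $O(1/\varepsilon)$ features, that has no path, and in which every certificate has $\Omega(\varepsilon^{-6})$ boxes.*

The boxes may have any aspect ratio. So the bound covers every order of translational and rotational splits, even for a planner that stops as soon as it has a certificate.

## 5 Conclusion

**Limitations.** These are worst-case bounds with small constants, and they say nothing about typical inputs. Theorems 1 and 2 are for wires without thickness; our proofs do not cover a fixed positive thickness. Theorem 2 is a reduction, and is a lower bound only as far as formula satisfiability is hard. Theorem 4 concerns axis-parallel boxes, not general tiles.

**Extensions and Open Problems.** Two questions remain after this work.
(1) What is the exact exponent for the moves of the solid Delta robot? Theorem 3 gives at least 4, and we prove no matching upper bound.
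(2) What are the exponents for the fat Delta robot of [14] and the ring robot of [8]?

## A Appendix: Proof of the Odometer Theorem

### A.1 Proof of Lemma 1

Put the common endpoint of the legs at the origin. Let $\mathbf d_1,\mathbf d_2$ be their unit directions, let $\mathbf n$ be a unit normal to both, and let $\mathbf f_i=\mathbf n\times\mathbf d_i$. An infinitesimal motion $(\mathbf v,\omega)$ gives the point $\mathbf p$ the velocity $\mathbf v+\omega\times\mathbf p$. So the reading of a plate centered at $r\mathbf d_i$, in the basis $\mathbf f_i,\mathbf n$, has differential
$$(\mathbf v\cdot\mathbf f_i+r\,\omega\cdot\mathbf n,\ \ \mathbf v\cdot\mathbf n-r\,\omega\cdot\mathbf f_i).$$

For a small constant $\theta$, introduce linear coordinates $u$ by
$$\omega\cdot\mathbf n=u_1,\quad -\omega\cdot\mathbf f_1=u_2,\quad \mathbf v\cdot\mathbf f_1=\theta^2u_3,\quad \mathbf v\cdot\mathbf n=\theta^4u_4,\quad \mathbf v\cdot\mathbf f_2=\theta^2u_5,\quad -\omega\cdot\mathbf f_2=u_6.$$
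The differential on the two legs becomes
$$\text{leg 1: }(ru_1+\theta^2u_3,\ ru_2+\theta^4u_4),\qquad \text{leg 2: }(ru_1+\theta^2u_5,\ ru_6+\theta^4u_4).\tag{1}$$

Choose five plates as follows. We rescale both axes of each plate, and swap the axes of plates 2 and 4.

| plate | leg | $r$ | differential of the reading |
|---|---|---|---|
| 1 | 1 | $\theta$ | $(u_1+\theta u_3,\ u_2+\theta^3u_4)$ |
| 2 | 1 | $\theta^3$ | $(u_2+\theta u_4,\ u_3+\theta u_1)$ |
| 3 | 1 | $\theta^5$ | $(u_3+\theta^3u_1,\ u_4+\theta u_2)$ |
| 4 | 2 | $\theta^5$ | $(u_4+\theta u_6,\ u_5+\theta^3u_1)$ |
| 5 | 2 | $\theta^3$ | $(u_5+\theta u_1,\ u_6+\theta u_4)$ |

Let $\xi_1,\dots,\xi_5$ be the first readings of these plates, and let $\xi_6$ be the second reading of plate 5. Then $d\xi=(I+O(\theta))u$, so $\xi$ is a local coordinate system. For $k\le4$, the differential of the second reading of plate $k$ is $d\xi_{k+1}+O(\theta)|d\xi|$.

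Put plates 6 and 7 on leg 1 at $r=2\theta$ and $r=3\theta$. Put plate 8 on leg 2 at $r=2\theta$. By (1), the first two determine $u_1,\dots,u_4$, and the third then determines $u_5,u_6$. So their joint differential $L$, expressed in $d\xi$, is invertible.

Consider the plane $d\xi_1=d\xi_2=d\xi_4=d\xi_5=0$. On it,
$$u_1=-\theta u_3,\quad u_5=\theta^2u_3,\quad u_4=-\theta u_6,\quad u_2=\theta^2u_6.$$
Hence $d\xi_3=(1-\theta^4)u_3$ and $d\xi_6=(1-\theta^2)u_6$, and (1) becomes
$$\big(\theta(\theta-r)u_3,\ \theta^2(r-\theta^3)u_6\big),\qquad \big(\theta(\theta^3-r)u_3,\ (r-\theta^5)u_6\big).$$
All four coefficients are nonzero for $r\in\{2\theta,3\theta\}$. Rescaling the axes of plates 6–8 therefore gives $L_j(c\,\mathbf e_3+t\,\mathbf e_6)=(c,t)$. If $d\xi=(1,\dots,1)$, then all $u_i$ are positive, so (1) shows that $L_j(1,\dots,1)\ne0$.

Now fix a small $\theta$. Divide all readings by $\rho$ and set $x=\xi/\rho$. By Taylor's theorem, on $[-3,3]^6$ each reading is its linear part plus an $O(\rho)$-Lipschitz function vanishing at $0$. This proves (a) and (b).

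Near the origin, the wire consists of segments leaving the origin in distinct directions. So if the plates are small enough, each is at positive distance from the whole wire except a short piece of its own leg. For small $\rho$, this leg stays within $60^\circ$ of the normal of the plate. The distance from a point of the plate to the leg is then at least half its distance to the piercing point. One unit of a reading has length $\Theta(\rho)$ in space, and (c) follows. ∎

### A.2 Proof of Lemma 2

Start with $\Gamma$ or $\Gamma'$ in the coordinates $(x_5,x_6)$. Suppose we have a path $\sigma'$ in $(x_{k+1},\dots,x_6)$ from $(-2,\dots,-2)$ to $(2,\dots,2)$.

Traverse $\Gamma$ in $(x_k,x_{k+1})$. On a horizontal piece, hold $(x_{k+1},\dots,x_6)$ at the matching endpoint of $\sigma'$. In place of an upward or downward piece, hold $x_k$ fixed and follow $\sigma'$ forward or backward. Since $x_{k+1}\in[-2,2]$ along $\sigma'$, the pair $(x_k,x_{k+1})$ stays on $\Gamma$. ∎

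### A.3 Proof of Lemma 3

While the path is in the cube, $(x_k,y_k)\in S(w_k)$ for all $k\le5$. So all six coordinates are less than $5/2$ in absolute value, and the path cannot reach the boundary of the cube.

Suppose that on some time interval $x_k$ takes both values $\pm5/4$. This holds for $k=1$ on the whole path. Removing the rectangle
$$|X-a_k|<w_k,\qquad |Y|\le3/2$$
from $S(w_k)$ leaves two components. One contains the points with $X\le-5/4$, and the other contains those with $X\ge5/4$. One adjoins only the top of the rectangle, and the other only its bottom.

Hence on some subinterval $(x_k,y_k)$ stays in the rectangle while $y_k$ goes from one of $\pm3/2$ to the other. By Lemma 1(a), $x_{k+1}$ takes both values $\pm5/4$ there. After five steps we have the run. ∎

### A.4 Proof of Theorem 1

Fix $\rho=1/C$ and $w=1/(4m)$. Runs for different tuples are disjoint in time.

(a) Let $\Omega$ consist of $P_k\setminus S(w)$ for $k\le4$, together with $P_5\setminus S'$. It has $O(m^2)$ features. Along the skeleton ending in $\Gamma'$, Lemma 1(a) shows that every reading is at distance at least $1/(32m)$ from its obstacle. So the clearance is $\Omega(1/m)$, which exceeds $K\varepsilon$ for a suitable $m=\Theta(1/\varepsilon)$.

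Any path has $(2m+1)^5$ runs. During a run, $x_6$ reaches the values $i/m$, $|i|\le m$, in order. By (Z), $x_5-a_5$ alternates in sign at these times. So $x_5$ has at least $m$ breakpoints in each run, and the path has $\Omega(m^6)$ moves.

(b) Use $S(w)$ in all five plates, with $m=n$. There are $O(n)$ features, and the skeleton has clearance $\Omega(1/n)$. A time interval on which $x_6$ is monotone contains at most one run. So $x_6$ has $\Omega(n^5)$ breakpoints. ∎

## B Appendix: Proof of the Decision Theorem

### B.1 Proof of Lemma 4

Each gadget has height at most $M$. Together they exclude at most $3(M+4)<20M$ in height, so a suitable horizontal segment exists.

For the curve, it suffices to go from far below $D$ to far above it within the strip $|X|\le10M$. Such a curve contains a bottom-to-top crossing of $D$. Let $o$ be the horizontal displacement of the maze.

**Case $|o|>8M$.** The 2-neighborhood of the maze leaves a width of at least $8M-12$ of the strip uncovered. The other two gadgets exclude a width of at most $2(M+24)$. So a vertical line will do.

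**Case $|o|\le8M$.** All channels lie in the strip. Call a leaf **spoiled** if the axis of its channel is within horizontal distance 12 of the center of a plug. The plugs of plate 6 spoil only false leaves.

Let the gadget of plate 7 have horizontal displacement $o'$. If its plug for leaf $j$ spoils a true leaf $i$, then $i\neq j$ and
$$|b_i-b_j-(o'-o)|\le12.$$
By the Sidon property, at most one pair $(i,j)$ satisfies this. The same holds for plate 8. So at most two true leaves are spoiled.

By (R), the bottom and top halls are joined through channels of unspoiled leaves. Follow the axes of these channels, extending the first downward and the last upward. In each hall, move between axes at a height more than 12 from every plug center and more than 2 from the floor and ceiling. Such a height exists, because there are at most $s$ plugs and $24s+4<40s$. ∎

### B.2 The Inputs

Let $N=2^{\nu/3}$, and set
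$$m=\lceil4C\sqrt N\rceil,\qquad W=\frac1{10m},\qquad h=\frac W{10M},\qquad \rho=\frac1{40C^2M}.$$
In plates 1–5 use the obstacles of Lemma 3, with $w_3=W+h$ and $w_k=h/(2C)$ for $k\ne3$.

In each of the plates 6–8, give the $N$ assignments of its group distinct **sites** in $\frac1m\mathbb Z^2$, all of norm at most $1/(4C)$. Scale each gadget by $h$ and put its origin at its site. Finally, translate the three arrays by the three parts of a **shift**
$$\mathbf z\in h\mathbb Z^6,\qquad |\mathbf z|\le11CW.$$
Each shift defines one input. There are $O(M^6)=O(s^{18})$ shifts.

Lemma 1(b) gives the following estimate. Suppose $x,x'$ differ by at most $h/(2C)$ in coordinates $1,2,4,5$. Suppose also that $(c,t)=(x_3'-x_3,\,x_6'-x_6)$ has norm at most $2W$. Then
$$|\pi_j(x')-\pi_j(x)-(c,t)|\le \tfrac h2+2C\rho W\le h\qquad(j=6,7,8).\tag{2}$$

### B.3 If $F$ is Unsatisfiable, Every Input Has a Clear Path

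Let $x$ be a point of the skeleton $\sigma$. Call $(c,t)\in hD=[-W,W]^2$ **safe for $x$** if, for $j=6,7,8$, the point $\pi_j(x)+(c,t)$ is at distance greater than $2h$ from all gadgets of plate $j$.

In that case consider $x'=x+c\,\mathbf e_3+t\,\mathbf e_6$. By (2), its last three readings are more than $h$ from their obstacles. For $k\le5$, the reading $\pi_k(x')$ differs from $(x_k,x_{k+1})\in\Gamma$ by at most $1/8+W\le1/4$ vertically. Horizontally it differs by at most $W$ if $k=3$, and not at all otherwise. Hence $x'$ has clearance at least
$$\mu=\frac{\rho h}{2C^2}=\Theta(2^{-\nu/6}s^{-6}).$$

Sites are $10W$ apart, and each gadget lies within $2W$ of its site. So at most one gadget of each plate comes within $2h$ of $\pi_j(x)+hD$. If there is none, pick an arbitrary gadget. Every assignment satisfies $G$, so Lemma 4, scaled by $h$, gives a cross that is safe for $x$.

A cross is compact, so it stays safe for all skeleton points near $x$. We can therefore cut $\sigma$ into finitely many arcs, each with one cross that is safe along the whole arc. Travel along each arc at a constant offset $(c,t)$ in its cross. At a junction the two crosses meet, so we can change the offset safely.

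At the two ends, Lemma 1(b) gives $|\pi_j(\alpha)|,|\pi_j(\beta)|\ge1/C$. For large $N$, all gadgets lie within $1/(2C)$ of the origin, so all offsets are safe there. We obtain a path from $\alpha$ to $\beta$ of clearance at least $\mu$.

### B.4 If $F$ is Satisfiable, Some Input Has No Path

Let $\mathbf p\in\mathbb R^6$ list the three sites of a satisfying assignment of $F$. The map $x\mapsto L^{-1}(\mathbf p-E(x))$ is a contraction of $[-\frac12,\frac12]^6$. Its fixed point has readings $(\pi_6,\pi_7,\pi_8)=\mathbf p$.

Round the first five coordinates of this point to $I_m$, obtaining $x^0$. This moves the point by at most $5W$, and its readings by at most $10CW$. So for some shift $\mathbf z$, the readings of $x^0$ are within $h/2$ of $\mathbf p+\mathbf z$.

Suppose the input with this shift has a path. Its run for $(x^0_1,\dots,x_5^0)$ has a part on which $t=x_6-x_6^0$ crosses $[-W,W]$. On this part, $c=x_3-x_3^0$ satisfies $|c|<W+h$.

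Measure each of the three readings from the origin of its gadget, in units of $h$. By (2), each is within 2 of $(c,t)/h$. So the reading of plate 6 passes from below the maze to above it, with abscissa less than $10M+3$ in absolute value.

Since $G$ is false, this reading passes through the door of a false leaf. At that moment the reading of the plate owning this leaf is within $5+4<10$ of the center of the door. It therefore lies in a plug, which is a collision.

### B.5 Running Time

Take $\varepsilon=\mu/(4K)$, rounded down to a power of 2. Each input has $O(m+Ns)=O(\varepsilon^{-2})$ features.

To make it rational, thicken the obstacles slightly and approximate the affine frames of the plates. The new obstacles can be made to contain the old ones and to lie within $\mu/4$ of them. Move $\alpha,\beta$ to rational configurations, displacing the wire by at most $\mu/4$. This needs $O(\log(1/\varepsilon))$ bits per coordinate, and it preserves both conclusions above, with clearance $\mu/2$.

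So $F$ is satisfiable iff the algorithm answers NO-PATH on some input. The total time is
$$s^{O(1)}\big(N+\varepsilon^{-6+\eta}\big)=2^{(1-\eta/6)\nu}s^{O(1)}.\qquad∎$$

## C Appendix: Proof of Theorem 3

Scale the robot by $\sqrt2$. Its base position is
$$\mathcal A_0=(-1,\tfrac12,0),\qquad \mathcal B_0=(1,\tfrac12,0),\qquad \mathcal O_0=(0,\tfrac32,0).$$
Let $R^2=5/4$. We choose small constants $\varphi_0$ and $\gamma$, then $\rho\ll\varphi_0$, then a large constant $\kappa$. Let $m$ be large and $h=\rho/(1000m)$. The constants in $O(\varphi_0)$, $O(\rho)$ and $O(h)$ below are absolute.

### C.1 The Track

Let $\lambda_{\mathcal A}$ be the latitude of $\mathcal A$ as seen from the origin, and let $\varphi_{\mathcal A}$ be its longitude measured from $\mathcal A_0$. Define $\lambda_{\mathcal B},\varphi_{\mathcal B}$ likewise. Call the segment $\mathcal{AB}$ **nominal** if $\|\mathcal A\|=\|\mathcal B\|=R$. For nominal segments, the spherical law of cosines gives
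$$\varphi_{\mathcal A}-\varphi_{\mathcal B}=\tau(\lambda_{\mathcal A},\lambda_{\mathcal B}),\qquad \tau=O(\lambda_{\mathcal A}^2+\lambda_{\mathcal B}^2),$$
where $\tau$ is smooth. Let $T_\varphi$ be the base segment rotated by $\varphi$ about the $Z$-axis.

Define two simple curves. We call their last pieces **tails**.

- In the $(\lambda_{\mathcal A},\varphi_{\mathcal A})$-plane, $\Gamma_{\mathcal A}$ is $\rho\Gamma$, extended from $\pm(2\rho,2\rho)$ through $\pm(2\rho,3\rho)$ and $\pm(0,3\rho)$ to $\pm(0,\varphi_0)$.
- In the $(\varphi_{\mathcal B},\lambda_{\mathcal B})$-plane, $\Gamma_{\mathcal B}$ is $\frac\rho2\Gamma'$, extended from $\pm(\rho,\rho)$ through $\pm(\rho,0)$ to $\pm(\varphi_0,0)$.

There is a path of nominal segments from $T_{-\varphi_0}$ to $T_{\varphi_0}$ that keeps both endpoints on their curves. We call it the **track**.

To construct it, traverse $\Gamma_{\mathcal A}$. Where $|\varphi_{\mathcal A}|\ge2\rho$, put $\mathcal B$ on a tail, at $\varphi_{\mathcal B}=\varphi_{\mathcal A}-\tau(\lambda_{\mathcal A},0)$. On a vertical piece of $\rho\Gamma$, hold $\lambda_{\mathcal A}$ fixed and move $\mathcal B$ along $\Gamma_{\mathcal B}$ from one tail to the other. Since $\tau=O(\rho^2)$, the longitude $\varphi_{\mathcal A}$ stays in $[-2\rho,2\rho]$ as it passes from one end of the piece to the other.

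A configuration is given by $\mathcal{AB}$ and the **roll angle** $\psi$ of $\mathcal O$ about $\mathcal{AB}$. Roll angles are measured upward from the horizontal direction perpendicular to $\mathcal{AB}$ on the side of $\mathcal O_0$.

### C.2 The Walls

For $\mathbf p$ near $\mathcal A_0$, let $d_{\mathcal A}(\mathbf p)$ be the distance from its latitude-longitude pair to $\Gamma_{\mathcal A}$. Put
$$g_{\mathcal A}(\mathbf p)=R^2+\gamma\big(h-d_{\mathcal A}(\mathbf p)\big)-\|\mathbf p\|^2,$$
and define $d_{\mathcal B},g_{\mathcal B}$ likewise. The **walls** are the surfaces $g_{\mathcal A}=0$ and $g_{\mathcal B}=0$ over the patches $|\lambda|,|\varphi|\le2\varphi_0$, together with the sphere $\|\mathbf p\|^2=\frac14-\gamma h$.

**Clearance.** Suppose $\mathcal{AB}$ is on the track and $\psi=O(\varphi_0)$. The midpoint of $\mathcal{AB}$ has norm $1/2$ and is the point of the triangle nearest the origin. So the distance to the sphere is $\Omega(h)$.

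In the base position, every unit vector pointing from $\mathcal A$ into the triangle has inner product at most $-1/\sqrt8$ with $\mathcal A$. So for small $\varphi_0$, points $\mathbf p$ of the triangle within $1/10$ of $\mathcal A$ satisfy
$$\|\mathbf p\|^2\le R^2-\tfrac12\|\mathbf p-\mathcal A\|.$$
Also $d_{\mathcal A}(\mathbf p)=O(\|\mathbf p-\mathcal A\|)$. For small $\gamma$ it follows that $g_{\mathcal A}(\mathbf p)\ge\gamma h$. Since $g_{\mathcal A}$ is Lipschitz, these points are at distance $\Omega(h)$ from that wall. The other points of the triangle are at constant distance from it. The same holds at $\mathcal B$.

**Confinement.** Consider any wall-avoiding path starting from such a configuration. While the endpoints remain in their patches, continuity gives $g_{\mathcal A}(\mathcal A)>0$ and $g_{\mathcal B}(\mathcal B)>0$. The midpoint stays outside the sphere, so the parallelogram law gives
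$$\|\mathcal A\|^2+\|\mathcal B\|^2>2R^2-2\gamma h.$$
These three inequalities imply $d_{\mathcal A}(\mathcal A)+d_{\mathcal B}(\mathcal B)<4h$ and $\|\mathcal A\|,\|\mathcal B\|=R+O(h)$. In particular the endpoints never leave their patches, and
$$\varphi_{\mathcal A}-\varphi_{\mathcal B}=\tau(\lambda_{\mathcal A},\lambda_{\mathcal B})+O(h).\tag{3}$$

There are thus two possibilities at every time.

- **(i)** $|\varphi_{\mathcal A}|\le4\rho$, and $\mathcal{AB}$ is within $O(\rho)$ of $T_0$.
- **(ii)** Both endpoints are near tails, and $\mathcal{AB}$ is within $O(h)$ of some $T_\varphi$ with $|\varphi|\le\varphi_0$.

### C.3 The Pins

As the triangle rolls about $\mathcal{AB}$, it sweeps out a solid double cone. Call the points of this cone **covered**. The cone is defined by two inequalities $\mu_\pm\ge0$ that are Lipschitz in the point and the segment. For the segment $T_\varphi$ they read
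$$\mu_\pm=1\mp(X\cos\varphi+Y\sin\varphi)-\sqrt{(Y\cos\varphi-X\sin\varphi-\tfrac12)^2+Z^2}.$$
At $\varphi=0$ and the point $\mathcal O_0$, both functions vanish. Their gradients there, with respect to $(\varphi,X,Y,Z)$, are $(\mp\frac32,\mp1,-1,0)$.

For $0\le Z\le\varphi_0$, let $Y(Z)=\frac32+O(\varphi_0)$ solve $\mu_+=0$ at $\varphi=\varphi_0$, $X=0$. By symmetry, it also solves $\mu_-=0$ at $\varphi=-\varphi_0$, $X=0$. We have $Y'=O(\varphi_0)$.

Let $J=\lfloor\varphi_0/(\kappa h)\rfloor$ and $Z_i=i\kappa h$. The **pins** are the points
$$\mathbf p_i=\big((-1)^i\kappa h,\ Y(Z_i),\ Z_i\big)\quad(0<i<J),\qquad \mathbf p_i=\big(0,\ Y(Z_i)-\kappa h,\ Z_i\big)\quad(i=0,J).$$
For $0<i<J$ and the segment $T_\varphi$, the mean value theorem gives
$$\mu_\pm(\mathbf p_i)=\big(\tfrac32+O(\varphi_0)\big)(\varphi_0\mp\varphi)\ \mp\ \big(1+O(\varphi_0)\big)(-1)^i\kappa h.$$
For the two end pins, the last term is $+(1+O(\varphi_0))\kappa h$ instead.

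Now use (i) with $\rho\ll\varphi_0$, and (ii) with $\kappa$ large. Along any wall-avoiding path as above, the following hold.

1. The end pins are always covered.
2. For $0<i<J$, pin $i$ is covered unless $(-1)^i\varphi_{\mathcal A}>\varphi_0/2$.
3. For $0<i<J$, pin $i$ is at distance $\Omega(h)$ from the double cone of $T_{(-1)^i\varphi_0}$.

Let $\vartheta_i$ be the roll angle of $\mathbf p_i$ about the current segment. Near $\mathcal O_0$, the gradient of the roll angle is $(0,0,1)+O(\varphi_0)$. Hence $\vartheta_{i+1}-\vartheta_i\ge\kappa h/2$ at all times. The robot hits pin $i$ exactly when the pin is covered and $\psi=\vartheta_i$.

### C.4 Counting Moves

Both $\alpha$ and $\beta$ use the segment $T_{-\varphi_0}$. Their roll angles are $(\vartheta_0+\vartheta_1)/2$ and $(\vartheta_{J-1}+\vartheta_J)/2$.

**A clear path.** For $i=1,\dots,J-1$, move along the track to $T_{(-1)^i\varphi_0}$, keeping $\psi=(\vartheta_{i-1}+\vartheta_i)/2$. Then roll past pin $i$ to $\psi=(\vartheta_i+\vartheta_{i+1})/2$. At the end, return along the track to $\beta$ if necessary. By C.2, fact 3 and the spacing of the angles, this path has clearance $\Omega(h)$.

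**Every path is long.** By fact 1, $\psi$ stays between $\vartheta_0$ and $\vartheta_J$. So $\psi=\vartheta_i$ at increasing times $t_1<\dots<t_{J-1}$. By fact 2, $(-1)^i\varphi_{\mathcal A}>\varphi_0/2$ at time $t_i$.

Between $t_i$ and $t_{i+1}$, the endpoint $\mathcal A$ goes from one tail to the other, staying within $4h$ of $\Gamma_{\mathcal A}$. As in Lemma 3, it passes along each of the $2m+1$ vertical pieces, with $\varphi_{\mathcal A}$ going from one of $\pm3\rho/2$ to the other.

By (3), each such passage takes $\mathcal B$ from one tail of $\Gamma_{\mathcal B}$ to the other. So $\mathcal B$ passes along all $2m+1$ zigzags. Since $4h<\rho/(64m)$, property (Z) applies, and each zigzag gives $\varphi_{\mathcal B}$ at least $m$ breakpoints.

The tangent of the longitude of $\mathcal B$ is a rational function of the configuration. Hence the path has $\Omega(Jm^3)=\Omega(m^4)$ moves.

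Finally, replace the walls and pins by the grid cubes that meet them, in a grid whose side is a small constant times $h$. The obstacles only grow, the clear path keeps clearance $\Omega(h)$, and there are $O(h^{-2})$ features. Choose $m=\Theta(1/\varepsilon)$ so that the clearance exceeds $K\varepsilon$. ∎

## D Appendix: Proof of Theorem 4

### D.1 The Input

Let $\Delta$ be the Delta robot in its original position, and write $N_r(S)=S\oplus(-r,r)^3$. By compactness, we can fix a small $\delta>0$ such that every placement inside the closure of $N_{2\delta}(\Delta)$ is close to $\Delta$ as a set. Such a placement meets the vertical line through $(\frac13,\frac13,0)$ in exactly one point. The height $f$ of this point depends continuously on the placement.

Put $w=\delta/(2m)$ and $\gamma=\delta/16$. Define the following sets.

- The **chamber** is $H=N_\delta(\Delta)$.
- The **rooms** are $H_+=(3,6)\times(-1,2)\times(-1,1)$ and $H_-=(-6,-3)\times(-1,2)\times(-1,1)$.
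- For $|j|\le m$, **slot** $j$ is $N_{\gamma w}$ of the region swept by $\Delta+(t,0,jw)$. Here $t\in[0,4]$ for even $j$, and $t\in[-5,0]$ for odd $j$.
- The **pins** are the points $(\frac13,\frac13,(j+\frac12)w)$ for $-m\le j<m$.

Let $\Omega$ consist of the pins and the complement of the chamber, rooms and slots. It has $O(m)$ features. Let $\alpha$ and $\beta$ be the translations by $(4,0,0)$ and $(-5,0,0)$.

### D.2 There is No Path

Call a point of a slot **deep** if it is outside $N_\delta(H\cup H_+\cup H_-)$. Suppose a free placement contains a deep point of slot $j$. Shrink the triangle toward this point by the factor $\delta/2$. The copy misses the chamber and rooms, so it lies in slot $j$.

Height therefore varies by less than $2\gamma w$ on the copy, and by less than $w/4$ on the whole triangle. So the whole triangle satisfies $|Z-jw|<w/2$. In particular, it has no deep point in another slot.

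A free placement without deep points lies in one of $N_\delta(H)$, $N_\delta(H_+)$, $N_\delta(H_-)$. These three sets have disjoint closures. The closure of the second meets only even slots, and that of the third meets only odd slots.

Hence any path from $\alpha$ to $\beta$ has times $t_0<t_1$ with a deep point in an even slot at $t_0$, a deep point in an odd slot at $t_1$, and none in between. On $(t_0,t_1)$ the triangle must lie in $N_\delta(H)=N_{2\delta}(\Delta)$.

So $f$ is continuous on $[t_0,t_1]$. It starts within $w/2$ of an even multiple of $w$ and ends within $w/2$ of an odd multiple. It therefore takes the height of a pin, which is a collision.

### D.3 Every Certificate is Large

Near the identity, the cubic model has coordinates $(v_1,v_2,v_3,a,b,c)$, where the rotation has quaternion $(1,a,b,c)$. In these coordinates,
$$f=v_3-\frac{2(ac+b)(\frac13-v_1)+2(bc-a)(\frac13-v_2)}{1-a^2-b^2+c^2}.$$
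None of the six partial derivatives of $f$ vanishes identically. So there is a closed axis-parallel box $U$, as near the identity as we like, on which none of them vanishes. Fix such a $U$, independent of $m$.

Take a configuration in $U$ with $f=jw$. Scale $v_1,v_2,a,b,c$ linearly to $0$, adjusting $v_3$ to keep $f$ fixed. If $U$ is near enough to the identity, the triangle stays in $N_{\delta/2}(\Delta)$ and at least $w/4$ from the pins. Then slide it through slot $j$, and move it vertically within the room.

This joins the configuration to $\alpha$ if $j$ is even, and to $\beta$ if $j$ is odd, with clearance at least $\gamma w$. Choose $m=\Theta(1/\varepsilon)$ so that $\gamma w>K\varepsilon$. Then no box of a certificate meets any of these motions. We draw two consequences.

First, let $B$ be a box of the certificate. On the box $B\cap U$, the function $f$ avoids all multiples of $w$, so it varies by less than $w$. All six partial derivatives are bounded away from zero on $U$. Hence every side of $B\cap U$ has length $O(w)$.

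Second, consider a segment in $U$ of length $2w$ in direction $v_3$. It contains points with $f=jw$ and $f=(j+1)w$ for some $j$. The part between them, together with the two motions above, joins $\alpha$ to $\beta$. So the segment meets a box of the certificate.

For large $m$, every point of $U$ lies on such a segment. Thus $U$ is covered by the $2w$-neighborhoods of the sets $B\cap U$, each of volume $O(w^6)$. The certificate has $\Omega(w^{-6})=\Omega(\varepsilon^{-6})$ boxes. ∎
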